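# Separable Lyapunov Functions for Nonexpansive Monotone Systems: Exactly Which Norms Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone system that is nonexpansive in a weighted one-norm or infinity-norm, and contractive at an equilibrium, is known to have a global Lyapunov function that is a sum or a maximum of functions of single coordinates. We determine all norms for which such a conclusion holds. We consider continuously differentiable, autonomous monotone systems on rectangular domains that have a unique equilibrium and are nonexpansive in a given norm, possibly after a complete coordinatewise weighting. All such systems have a global sum-separable Lyapunov function if and only if a dual ball associated with the norm has an exchange property. All have a global max-separable Lyapunov function if and only if a strict form of this property holds. The strict form holds for $\ell_p$, $1<p\le\infty$, and for every smooth absolute norm. The weaker form also holds for $\ell_1$, for the sum of the $k$ largest magnitudes, and for every planar norm. For each norm that fails either condition we construct a smooth counterexample.

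## 1 Introduction

A dynamical system is *monotone* when its flow preserves the componentwise order [17]. Such systems model networks of cooperating units, and one would like to certify their stability by a Lyapunov function $\sum_iV_i(x_i)$ or $\max_iV_i(x_i)$. Stable linear monotone systems have functions of both kinds [14]. For nonlinear systems, Dirr, Ito, Rantzer and Rüffer [3] construct max-separable functions on compact sets and show that neither kind need exist globally; see also [5].

Coogan [1] obtained global results from contraction theory. He assumes that the system is contractive at an equilibrium and *nonexpansive* everywhere, meaning that distances between trajectories never grow. If distance is measured by a weighted $\ell_1$ norm, there is a sum-separable Lyapunov function [1, Theorem 1]. For a weighted $\ell_\infty$ norm there is a max-separable one [1, Theorem 2]. In both cases the function is the distance to the equilibrium, so the argument needs a norm that is already separable.

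In this paper, we find exactly which norms can replace $\ell_1$ and $\ell_\infty$ in these two theorems. The answer is a geometric condition on the norm, and many nonseparable norms satisfy it. We also replace contraction at the equilibrium by uniqueness of the equilibrium, which is necessary, and our Lyapunov functions decrease strictly. An example in dimension three is covered by our results but is not nonexpansive in any $\ell_p$ norm with complete weights.

Other extensions go in different directions. Manchester and Slotine [13] find separable Riemannian metrics for certain classes of contracting monotone systems. Kawano, Besselink and Cao [11] use functions that are separable in the displacement, with weights that may depend on the whole state. Jafarpour, Davydov and Bullo [9] characterize contraction of monotone systems in general monotonic norms. Convergence of nonexpansive systems is studied in [4, 8]. To our knowledge, none of this work derives a globally state-separable function from nonexpansion in a general nonseparable norm.

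Sections 2 and 3 fix the notation and the setting, and Section 4 states the results. Section 5 turns a chain of boxes into a Lyapunov function, and Section 6 constructs such chains. Section 7 completes the proofs. Sections 8 and 9 discuss related ideas and conclude.

## 2 Preliminaries

Vector inequalities are componentwise, and $x>0$ means that all entries are positive. We write $\wedge,\vee$ for the componentwise minimum and maximum, $x^\pm=(\pm x)\vee0$, $e_i$ for the unit vectors and $\mathbf 1$ for their sum. A matrix is *Metzler* if its off-diagonal entries are nonnegative.

Fix a norm $|\cdot|$ on $\mathbb R^n$, with matrix measure $\mu(A)=\lim_{h\downarrow0}(\|I+hA\|-1)/h$. Put
$$\nu(x)=\min\{|y|:y\ge x^++x^-\},\qquad m_i=\nu(e_i).$$
Then $\nu$ is a norm that is nondecreasing on $\mathbb R^n_{\ge0}$. It equals $|\cdot|$ when $|\cdot|$ is *absolute*, that is, depends only on the magnitudes of the entries. The nonnegative part of the dual ball of $\nu$ is
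$$K=\{\xi\ge0:\xi^Tv\le\nu(v)\text{ for all }v\ge0\}.$$
This set is compact and convex and contains a positive vector. If $\xi\in K$, then $\xi\le m$ and $[0,\xi]\subseteq K$.

For $v\ge0$ let $K(v)=\{\xi\in K:\xi^Tv=\nu(v)\}$. Duality and the bounds $\max_im_iv_i\le\nu(v)\le m^Tv$ give two facts.

* **(N1)** If $v\neq0$, then $K(v)$ contains a vector supported in $\operatorname{supp}v$, and every $\xi\in K(v)$ has $|\xi|_1\ge\min_im_i$.
* **(N2)** If $\xi\in K$ agrees with $m$ on $\operatorname{supp}v$, then $\xi\in K(v)$.

**Definition 1.** The norm has the *exchange property* if, for all $\xi\in K$ and $i\ne j$ with $\xi_j>0$ and $\xi_i<m_i$,
$$\xi-\xi_je_j+\kappa e_i\in K\quad\text{for some }\kappa>0.\tag{1}$$
It has the *strict exchange property* if (1) holds without the restriction $\xi_i<m_i$.

Suppose $K=\{\xi\ge0:g(\xi)\le1\}$ with $g$ continuous and strictly increasing in each variable. Then the strict exchange property holds. If $K$ is the intersection of such a set with a box $[0,b]$, the exchange property holds. This gives the first two examples below.

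* The norms $\ell_p$, $1<p\le\infty$, have the strict exchange property. So does every absolute norm that is differentiable away from $0$, since its dual is absolute and strictly convex.
* The sum of the $k$ largest magnitudes has $K=\{0\le\xi\le\mathbf 1:\mathbf 1^T\xi\le k\}$. It has the exchange property, and the strict one only for $k=1$. The case $k=n$ is $\ell_1$.
* Every norm on $\mathbb R^2$ has the exchange property, since $m_ie_i\in K$.
* The norms $\max\{|x_1|+|x_2|,|x_3|\}$ and $|x_1|+\max\{|x_2|,|x_3|\}$ do not. Take $\xi=\frac12\mathbf 1$, $j=1$, $i=2$.

**Lemma 1.** *If $A$ is Metzler and $\mu(A)\le0$, then $\xi^TAv\le0$ for all $v\ge0$ and $\xi\in K(v)$.*

*Proof.* Choose $y\ge v$ with $|y|=\nu(v)$. For small $h>0$ the matrix $I+hA$ is nonnegative, so
$$\nu(v)+h\xi^TAv\le\nu((I+hA)v)\le|(I+hA)y|\le\|I+hA\|\,\nu(v).$$
Subtract $\nu(v)$, divide by $h$ and let $h\downarrow0$. ∎

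## 3 Problem Setup

We study
$$\dot x=f(x),\qquad x\in\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n,\tag{2}$$
where the $\mathcal X_i$ are intervals and $f$ is $C^1$ near $\mathcal X$, with Jacobian $J$. Solutions $\phi(t,x)$ are assumed to remain in $\mathcal X$ for all $t\ge0$. We assume throughout that (2) is monotone, in the sense that $J$ is Metzler on $\mathcal X$. The flow then preserves order, and
$$x\le y,\ x_i=y_i\ \Longrightarrow\ f_i(x)\le f_i(y).\tag{3}$$
Moreover, $\phi(t,x)$ is nondecreasing in $t$ if $f(x)\ge0$ [17, Chapter 3].

Let $x^*$ be an equilibrium. *Weights* are positive $C^1$ functions $\theta_i$ on $\mathcal X_i$. They define
$$\Theta(x)=\operatorname{diag}(\theta_i(x_i)),\qquad \psi_i(x_i)=\int_{x_i^*}^{x_i}\theta_i(s)\,ds.$$
The weights are *complete* if each $\psi_i(\mathcal X_i)$ is closed. This says precisely that the weighted distance to $x^*$ has compact sublevel sets. It holds if $\mathcal X$ is closed and the $\theta_i$ have a positive lower bound.

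**Definition 2.** System (2) is *nonexpansive in* $|\cdot|$ if there are complete weights such that
$$\mu\big(\dot\Theta\Theta^{-1}+\Theta J\Theta^{-1}\big)\le0\ \text{ on }\mathcal X,\qquad\text{where }\dot\Theta=\operatorname{diag}(\theta_i'f_i).\tag{4}$$

The matrix in (4) is the Jacobian of the system in the coordinates $\psi$. Under (4), both $|\psi(x)|$ and $|\Theta(x)f(x)|$ are nonincreasing along trajectories [1, Proposition 2].

**Definition 3.** A *global Lyapunov function* is a continuous $V:\mathcal X\to\mathbb R_{\ge0}$ that vanishes only at $x^*$, has compact sublevel sets, and is nonincreasing and nonconstant along every trajectory other than $x^*$. It is *strict* if it strictly decreases along these trajectories. For a *local* Lyapunov function, only the sublevel sets of small values need be compact. We call $V$ *sum-separable* if $V=\sum_iV_i(x_i)$ and *max-separable* if $V=\max_iV_i(x_i)$.

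## 4 Main Results

**Theorem 1.** *Let $|\cdot|$ have the exchange property. Let (2) be monotone and nonexpansive in $|\cdot|$, with unique equilibrium $x^*$. Then $x^*$ is globally asymptotically stable, and there are convex functions $V_i$ such that*
$$\sum_{i=1}^nV_i(\psi_i(x_i))$$
*is a strict global Lyapunov function. In addition, $|\Theta(x)f(x)|$ is a local Lyapunov function.*

**Theorem 2.** *Under the hypotheses of Theorem 1, suppose that $|\cdot|$ has the strict exchange property. Then there is also a strict global max-separable Lyapunov function.*

Neither class of norms can be enlarged, even if contraction at the equilibrium is assumed.

**Theorem 3.** *Suppose that $|\cdot|$ lacks the exchange property (respectively, the strict exchange property). Then there is a $C^\infty$ monotone system on $\mathbb R^n_{\ge0}$ such that:*

1. *$J$ is bounded, $\mu(J(x))\le0$ everywhere, and $J(0)=-I$;*
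2. *the origin is globally asymptotically stable;*
3. *there is no global sum-separable (respectively, max-separable) Lyapunov function.*

For $\ell_1$ and $\ell_\infty$, condition (4) is the column or row inequality of [1, Theorems 1 and 2], and $|\Theta f|$ is the agent-separable function given there. The strict inequality at $x^*$ assumed there implies uniqueness. Thus Theorems 1 and 2 contain Coogan's existence statements, although his formulas are explicit and ours are not.

**Example 1.** Let $g$ be smooth and convex, with $g=0$ on $(-\infty,0]$ and $g'=3$ on $[1,\infty)$. On $\mathbb R^3_{\ge0}$ consider the monotone system
$$\dot x_1=-x_1+g(x_2-x_1)+\tfrac13\tanh x_3,\qquad \dot x_2=-x_2+g(x_1-x_2),\qquad\dot x_3=x_1-\tanh x_3.$$
At an equilibrium $x_1=\tanh x_3$, so the larger of $x_1,x_2$ vanishes. Hence $0$ is the only equilibrium.

Take $|x|=2\max\{|x_1|,|x_2|\}+|x|_\infty$. Then $K=\{\xi\ge0:\xi_3\le1,\ \mathbf 1^T\xi\le3\}$, so the exchange property holds. For $v\ge0$ we have $|v|=\max\{3v_1,3v_2,2v_1+v_3,2v_2+v_3\}$. Let $l\in\{1,2\}$ satisfy $v_l=\max\{v_1,v_2\}$, and let $\tau=\tanh'x_3\le1$. Then
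$$(Jv)_l\le-v_l+\tau v_3/3,\qquad (Jv)_3\le v_l-\tau v_3.$$
So each of the four linear forms is nonpositive at $Jv$ whenever it attains the maximum at $v$. Since $J$ is Metzler and the norm is absolute and polyhedral, $\mu(J)\le0$. Theorem 1 applies.

There is no global max-separable Lyapunov function. Its sublevel sets would be compact invariant products, whose largest points $c$ satisfy $f(c)\le0$, whereas $f_3>0$ for $x_1\ge1$. By Theorem 2, the system is not nonexpansive in any $\ell_p$ with $p>1$.

For $p=1$, condition (4) reads $\theta_j'f_j+\sum_i\theta_iJ_{ij}\le0$ for all $j$. Taking $j=1$ and $x_2\to\infty$ gives $\theta_1'\le0$. Evaluating at $x=e_1$ then gives $\theta_1(0)\ge\theta_1(1)\ge3\theta_2(0)$. In the same way $\theta_2(0)\ge3\theta_1(0)$, which is impossible. ∎

On compact domains, part of the proof works without nonexpansion. It answers, for rectangular domains, the question raised in [1, Section 10].

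**Corollary 1.** *If $\mathcal X$ is compact and the monotone system (2) has a unique equilibrium, then it has a strict global sum-separable Lyapunov function.*

## 5 Lyapunov functions from chains of boxes

In Sections 5 and 6, system (2) is nonexpansive and has a unique equilibrium. Passing to the coordinates $\psi$, we assume that $\Theta=I$, $x^*=0$ and $\mathcal X$ is closed. We work on the forward invariant set $P=\mathcal X\cap\mathbb R^n_{\ge0}$ and ignore the trivial case $P=\{0\}$.

Integrating Lemma 1 along a segment gives
$$x\ge y,\ \xi\in K(x-y)\ \Longrightarrow\ \xi^Tf(x)\le\xi^Tf(y).\tag{5}$$
With (N1), this yields
$$x\ge y,\ x\ne y\ \Longrightarrow\ x_i>y_i\text{ and }f_i(x)\le f_i(y)\text{ for some }i.\tag{6}$$
By (3), $f_i(x)\ge f_i(x_ie_i)$ on $P$. So $f_i$ is bounded below when $x_i$ is bounded, and $f_i(x)\ge0$ when $x_i=0$.

We need boxes with some infinite sides. Let $B_i=\sup\mathcal X_i\in[0,\infty]$ and let $\bar P=\prod_i[0,B_i]$, a compact space. For $c\in\bar P$ put
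$$P(c)=\{x\in P:x\le c\},\qquad D(c)=\{i:c_i=\infty\},$$
and let $c[R]$ be $c$ with its infinite entries replaced by $R$. For $j\notin D(c)$ define $F_j(c)=\lim_{R\to\infty}f_j(c[R])$. By (3) this is a nondecreasing limit, and $f_j(x)\le F_j(c)$ whenever $x\in P(c)$ and $x_j=c_j$.

An index set $D$ is *additive* if some positive $\zeta\in K$ agrees with $m$ on $D$. The empty set is additive, as is any subset of an additive set. For additive $D$, the function
$$h_D(x)=\sum_{i\in D}m_if_i(x)$$
is nonincreasing in the coordinates in $D$, by (5) and (N2). By (3) it is nondecreasing in the others. If $D(c)$ is additive, let $H(c)$ be the nonincreasing limit of $h_{D(c)}(c[R])$. We call $c$ *regular* if $D(c)$ is additive and $H(c)>-\infty$. Finite points are regular.

**Lemma 2.** *Let $c\in\bar P$, $D=D(c)$ and $j\notin D$.*

*(a) If $u^k\in P$ and $u^k\to c$, then $F_j(c)\le\liminf f_j(u^k)$. If $D$ is additive, then also $H(c)\ge\limsup h_D(u^k)$.*

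*(b) Let $c$ be regular, and let $z$ range over the points with $z\ge c$ and $D(z)=D$. Then $z$ is regular, $F_j(z)$ is bounded above when the finite entries of $z$ are bounded, and $\limsup_{z\to c}F_j(z)\le F_j(c)$.*

*Proof.* (a) Replace the entries of $u^k$ in $D$ by a fixed $R$. For large $k$ this does not increase $f_j$, and for additive $D$ it does not decrease $h_D$. Let $k\to\infty$ and then $R\to\infty$.

(b) Clearly $H(z)\ge H(c)$. Take $\zeta$ from the definition of additivity. By (5) and (N2), $h_D+\zeta_jf_j$ is nonincreasing in the coordinates in $D$. Hence, for every $R$,
$$F_j(z)\le f_j(z[R])+\big(h_D(z[R])-H(c)\big)/\zeta_j.$$
A fixed $R$ gives the bound. Letting $z\to c$ and then $R\to\infty$ gives the last claim. ∎

**Definition 4.** A pair $c\le c'$ of distinct points of $\bar P$ is a *step* if $c$ is regular and there are $\varepsilon>0$ and a positive $\xi\in K$, equal to $m$ on $D(c')\setminus D(c)$, such that
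$$\sum_{i:\,x_i>c_i}\xi_if_i(x)\le-\varepsilon\qquad\text{for all }x\in P(c')\setminus P(c).\tag{7}$$
A *chain* is a sequence $(c^k)$, indexed by $\mathbb Z$ or by the integers up to some $\bar k\ge0$, whose consecutive pairs are steps and for which $c^0$ is finite, $c^k\to0$ as $k\to-\infty$, and $\bigcup_kP(c^k)=P$.

Suppose that two finite points differ only in coordinate $j$, and that $f_j<0$ on the closed segment between them. By (3) they form a step, which we call *elementary*.

**Proposition 1.** *If a chain exists, then there is a strict global Lyapunov function $\sum_iV_i(x_i)$ on $P$ with each $V_i$ convex and increasing.*

*Proof.* Let $\xi^k,\varepsilon_k$ belong to the step $(c^k,c^{k+1})$. For constants $\alpha_k>0$ to be chosen, set $w_i(0)=0$ and $w_i(s)=\alpha_k\xi^k_i$ for $c_i^k<s\le c_i^{k+1}$. We will make each $w_i$ nondecreasing and arrange that
$$E(x):=\sum_iw_i(x_i)f_i(x)<0\qquad\text{on }P\setminus\{0\}.\tag{8}$$
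Then $V_i(s)=\int_0^sw_i$ has the required properties. Indeed, along a trajectory there are only countably many times at which $x_i$ is $0$ or a breakpoint of $w_i$ while $\dot x_i\ne0$. At all other times the locally Lipschitz function $\sum_iV_i(x_i(t))$ has derivative $E$.

*Negative indices.* Let $M=\max_{P(c^0)}|f|_1$ and $\alpha_{-1}=1$. Going downward, choose
$$\alpha_{k-1}\max_i\xi_i^{k-1}\le\alpha_k\min\Big\{\min_i\xi_i^k,\ \frac{\varepsilon_k}{2M}\Big\}.$$
Then $E\le-\alpha_k\varepsilon_k/2$ on $P(c^{k+1})\setminus P(c^k)$ for $k<0$.

*Nonnegative indices.* Put $E_k(x)=\sum_iw_i(x_i\wedge c_i^k)f_i(x)$. Call a subset of $P$ *$k$-bounded* if the coordinates outside $D(c^k)$ are bounded on it. We choose the $\alpha_k$ inductively, maintaining that $E_k$ is bounded above on every $k$-bounded set. This holds for $k=0$.

Write $c=c^k$, $c'=c^{k+1}$, $\xi=\xi^k$, and let $x$ range over a $(k+1)$-bounded set $Q$. Put
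$$S=\{i:c_i<x_i\wedge c_i'\},\qquad\sigma=\sum_{i\in S}\xi_if_i(x).$$
Obtain $y$ from $x$ by lowering $x_i$ to $c_i$ for $i\in S\cap D(c')$. Then $y$ ranges over a $k$-bounded set. For $i\in S$ we have $f_i(y_ie_i)\le f_i(y)\le F_i(y\vee c)$, so $f_i(y)$ is bounded by Lemma 2(b). For $i\notin S$ we have $\Delta_i:=f_i(x)-f_i(y)\ge0$ by (3). By (5) and (N2),
$$\sigma+\sum_{i\notin S}\xi_i\Delta_i\le\sum_{i\in S}\xi_if_i(y)\le C_Q.\tag{9}$$

Choose $\alpha'$ so that all values of $w_i$ defined so far are at most $\alpha'\xi_i$, for every $i$. Then
$$E_{k+1}(x)=\alpha_k\sigma+E_k(y)-\sum_{i\in S}w_i(c_i)f_i(y)+\sum_{i\notin S}w_i(y_i\wedge c_i)\Delta_i\le(\alpha_k-\alpha')\sigma+C'_Q,$$
where $C_Q'\ge0$ does not depend on $\alpha_k$. Take $\alpha_k>\alpha'+C'_{P(c')}/\varepsilon_k$. Since $E=E_{k+1}$ on $P(c')$, inequality (7) gives (8) on $P(c')\setminus P(c)$. For general $Q$, (9) gives $\sigma\le C_Q$, so $E_{k+1}$ is bounded above on $Q$. ∎

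## 6 Existence of chains for nonexpansive systems

Call $c\in\bar P$ an *$\varepsilon$-decay point* if $F_i(c)\le-\varepsilon$ for all $i$ with $c_i<B_i$. It is a *decay point* if this holds for some $\varepsilon>0$.

**Lemma 3.** *For $a\le b$ in $P$ and $\varepsilon>0$, there is $u\in[a,b]$ such that $f_i(u)\le-\varepsilon$ whenever $u_i<b_i$, and $f_i(u)\ge-\varepsilon$ whenever $u_i>a_i$.*

*Proof.* The points of $[a,b]$ with the first property form a compact set containing $b$. Minimize $\mathbf 1^Tu$ over this set. If $u_i>a_i$ and $f_i(u)<-\varepsilon$, then by (3) a slight decrease of $u_i$ stays in the set, a contradiction. ∎

**Lemma 4.** *(a) There is a finite decay point $p$ with $0<p_i<B_i$ whenever $B_i>0$.*

*(b) From any $b\in P\setminus\{0\}$, an infinite sequence of elementary steps descends to $0$.*

*Proof.* If $x\in P$ and $f(x)\ge0$, the trajectory from $x$ is nondecreasing and bounded. It therefore converges to an equilibrium, which forces $x=0$. Thus $\min_if_i<0$ on $P\setminus\{0\}$.

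(a) Take $r>0$ smaller than every positive $B_i$, and take $\varepsilon>0$ with $\min_if_i<-\varepsilon$ on $\{x\in P:|x|_\infty=r\}$. Apply Lemma 3 on $[0,B\wedge r\mathbf 1]$ and call the resulting point $p$. Then $f(p)\ge-\varepsilon\mathbf 1$, so $|p|_\infty<r$. Hence $f_i(p)\le-\varepsilon$ whenever $B_i>0$, and this forces $p_i>0$.

(b) Let $L$ bound the entries of $J$ on $P(b)$. Given a small $r>0$, choose $\varepsilon>0$ with $\min_jf_j\le-\varepsilon$ on $\{x\in P(b):|x|_\infty\ge r\}$. At a point of this set, pick $j$ with $f_j\le-\varepsilon$. Then $x_j\ge\varepsilon/L$, and lowering $x_j$ by $\varepsilon/(2L)$ is an elementary step. Finitely many such steps reach $|x|_\infty<r$. Repeat with $r\to0$. ∎

The next lemma is the only place where the exchange property is used.

**Lemma 5.** *Assume the exchange property. For every $a\in P$ with $a\ge p$ there is a regular decay point $c\ge a$. Under the strict exchange property, $c$ can be taken finite.*

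*Proof.* Choose $\varepsilon$ so that $p$ is a $2\varepsilon$-decay point. For large $R$, Lemma 3 on $[a,B[R]]$ gives a point $u^R$. Along a subsequence $u^R\to c$, and $c$ is an $\varepsilon$-decay point by Lemma 2(a). We may assume that $D=D(c)$ is nonempty.

Put $v^R=u^R-p$ and choose $\xi^R\in K(v^R)$. By (N1) we may assume that $\xi^R\to\xi\ne0$. For all $i$ we have $f_i(u^R)\ge\min\{-\varepsilon,f_i(a)\}$. For $i\in D$ and large $R$ we have $f_i(u^R)\ge-\varepsilon$. So (5) gives
$$0\ge(\xi^R)^T\big(f(u^R)-f(p)\big)\ge\varepsilon\sum_{i\in D}\xi_i^R-C\sum_{j\notin D}\xi_j^R.$$
Hence $\xi_j>0$ for some $j\notin D$. Fix this $j$.

For each $i\ne j$ with $\xi_i<m_i$, take a vector as in (1). Let $\zeta\in K$ be the average of these vectors and $\xi$. Then $\zeta>0$, and for each $i\ne j$ either $\zeta_i>\xi_i$ or $\zeta_i=\xi_i=m_i$. In both cases $\zeta_i\ge\xi_i^R$ for large $R$. If $\xi_i<m_i$ for some $i\in D$, then
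$$0\le(\xi^R-\zeta)^Tv^R\le m_jv_j^R-(\zeta_i-\xi_i^R)v_i^R\to-\infty,$$
a contradiction. So $\xi$ and $\zeta$ agree with $m$ on $D$, and $D$ is additive. Lemma 2(a) shows that $H(c)>-\infty$.

Under the strict property, (1) with $i\in D$ would give an element of $K$ whose $i$th entry exceeds $m_i$. So in that case $D$ is empty. ∎

It remains to join decay points by steps. The difficulty is that the limit field $F$ need not be continuous. We use (5) to transfer an upper bound on $F$ from one neighborhood to a translate of it.

**Lemma 6.** *Let $c$ be a regular $\varepsilon$-decay point. Let $z\ge c$, $z\neq c$, with $D=D(z)$ additive. Then there are a nonempty index set $I^*$, numbers $a_i\in[c_i,z_i)$ for $i\in I^*$, and $\eta>0$ with the following property. If $z'\in\bar P$ and $z\le z'\le z+\eta\mathbf 1$, and $z''$ is $z'$ with its entries in $I^*$ replaced by the $a_i$, then $(z'',z')$ is a step.*

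*Proof.* Let $A=\{i:z_i>c_i\}$. For $i\in A$ choose $b_i^k\in(c_i,z_i)$ with $b_i^k\to z_i$ as $k\to\infty$. Fix $k$ and a large $R$. For $s$ in the probability simplex on $A$, define
$$u_i(s)=z[R]_i-\frac{s_i}{|s|_\infty}\big(z[R]_i-b^k_i\big)\quad(i\in A),\qquad u_i(s)=z[R]_i\quad(i\notin A).$$
By Brouwer's theorem, the Euclidean projection of $s-(f_i(u(s)))_{i\in A}$ onto the simplex equals $s$ for some $s$. This $s$ is supported on the indices in $A$ that minimize $f_i(u(s))$. We obtain a point $u=u^{k,R}$ and a number $\lambda_{k,R}$ such that
$$f_i(u)\ge-\lambda_{k,R}\ \text{ for }i\in A,\quad\text{with equality if }u_i<z[R]_i.\tag{10}$$

Applying (6) to $u$ and $c[R]$ gives $\lambda_{k,R}\ge\varepsilon$. Since $u_i=b_i^k$ for some $i$, the numbers $\lambda_{k,R}$ are bounded in $R$. For each $k$, restrict $R$ to a sequence along which $u^{k,R}\to a^k$ and $\lambda_{k,R}\to\lambda_k$. Passing to a subsequence in $k$, assume that the nonempty set $I=\{i:a_i^k<z_i\}$ does not depend on $k$. Put $D_0=D\setminus I=D(a^k)$.

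Lemma 2(a) gives $F_i(a^k)\le-\lambda_k$ for $i\in I$. Also $h_{D(c)}(u)\ge H(c)$, and (10) applies on $D_0\setminus D(c)$. So $h_{D_0}(u^{k,R})$ is bounded below in $R$, and $a^k$ is regular. In both cases below, $z''$ dominates one of the $a^k$ and has the same infinite entries, so $z''$ is regular. Let $\zeta\in K$ be positive and equal to $m$ on $D$.

*Case 1: $I\subseteq D$.* Take $I^*=I$ and $a=a^k$ for any fixed $k$. By Lemma 2(b), $F_i(z'')\le-\varepsilon/2$ for $i\in I$ if $\eta$ is small. For $x\in P(z')$ and $S=\{i:x_i>z_i''\}$ we have
$$h_S(x)\le h_S(x\wedge z'')\le-\frac\varepsilon2\sum_{i\in S}m_i.$$
So $(z'',z')$ is a step with vector $\zeta$.

*Case 2: $I\not\subseteq D$.* Choose $\Lambda$ such that $f_j(x)\ge-\Lambda$ whenever $x\in P$, $j\notin D$ and $x_j\le z_j+1$. By (10), $\lambda_{k,R}\le\Lambda$ for large $R$. We may therefore assume that $\lambda_k\to\lambda\ge\varepsilon$.

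By Lemma 2(b) there is $r_k\in(0,1)$ such that $a_j^k+2r_k<z_j$ for $j\in I\setminus D$, and
$$F_i\le-\lambda_k+1/k\quad\text{on }[a^k,a^k+3r_k\mathbf 1]\cap\bar P,\qquad i\in I.\tag{11}$$
Choose $l=l(k)>k$ so large that $a_j^l>z_j-r_k$ for $j\in I\setminus D$ and $a_i^l>a_i^k+k+1$ for $i\in I\cap D$. Define
$$d^k_i=a_i^l-a_i^k-r_k>0\quad(i\in I),\qquad d^k_i=0\quad(i\notin I).$$
Take $\xi^k\in K(d^k)$ supported in $I$, and restrict $k$ to a sequence along which $\xi^k\to\xi\neq0$. From $(\xi^k)^Td^k\ge\zeta^Td^k$ we get
$$\sum_{i\in I\cap D}(m_i-\xi_i^k)d_i^k\le\sum_{j\in I\setminus D}m_jz_j.$$
Hence $\xi=m$ on $I\cap D$.

Let $I^*=\operatorname{supp}\xi$. The vector $(1-1/k)\xi+\zeta/k$ is positive, lies in $K$, and equals $m$ on $I^*\cap D=I\cap D$. Let $\pi^k$ be this vector with its entries outside $I^*$ set to zero, so that $\pi^k\to\xi$. We claim that, for large $k$, (7) holds with these weights, $a=a^{l(k)}$ and $\eta=r_k$.

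Let $x\in P$ satisfy $x\le z+r_k\mathbf 1$, and suppose that $S=\{i\in I^*:x_i>a_i\}$ is nonempty. For large $R$ write $u=u^{l,R}$, and define
$$y_i=u_i\ \text{ for }i\in(I^*\setminus S)\cup D_0,\qquad y_i=x_i\vee u_i\ \text{ otherwise}.$$
Obtain $y'$ from $y$ by lowering $y_i$ to $u_i$ for $i\in S\cap D$. Then $u\le y'\le y$, and $y'=u$ on $D$.

For large $R$, the entries of $y'-d^k$ in $I$ lie in $[a_i^k,a_i^k+3r_k]$. Its entries outside $I\cup D$ are at most $a_i^k+r_k$. So (11) applies at $(y'-d^k)\vee a^k$, and (5) gives
$$(\xi^k)^Tf(y')\le(\xi^k)^Tf(y'-d^k)\le(-\lambda_k+1/k)|\xi^k|_1.\tag{12}$$
We have $f_i(y')\ge-\Lambda$ for all $i\in I$: on $I\cap D$ by (3) and (10), and elsewhere by the choice of $\Lambda$. Together with (12), this bounds $f_i(y')$ on both sides for $i\in I^*$, uniformly for large $k$. Therefore
$$(\pi^k)^Tf(y)\le(\pi^k)^Tf(y')\le-\lambda|\xi|_1+o(1).$$
The first inequality is (5) with (N2), and $o(1)$ tends to zero as $k\to\infty$, uniformly in $x$ and $R$.

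For $i\in I^*\setminus S$ we have $f_i(y)\ge f_i(u)\ge-\lambda_{l,R}$. For $i\in S$ and large $R$ we have $y_i=x_i$, so $f_i(x\wedge y)\le f_i(y)$. Finally $x\wedge y\to x$ as $R\to\infty$. Passing to this limit gives
$$\sum_{i\in S}\pi_i^kf_i(x)\le-\lambda\sum_{i\in S}\xi_i+o(1)\le-\frac\varepsilon2\min_{i\in I^*}\xi_i$$
for all large $k$, uniformly in $x$. ∎

**Proposition 2.** *Let $c$ be a regular decay point, and let $c'\ge c$ with $D(c')$ additive. Then finitely many steps lead from $c$ to $c'$.*

*Proof.* Call $z$ *reachable* from $z'$ if $z\ge c$ and finitely many steps, possibly none, lead from $z$ to $z'$. Let $z^0$ be a point reachable from $c'$ with the fewest infinite entries. All points reachable from $z^0$ have the same infinite entries. Let $s(z)$ be the sum of the finite entries of $z$.

Choose $z^k$ reachable from $z^{k-1}$, with $s(z^k)$ within $1/k$ of the infimum of $s$ over the points reachable from $z^{k-1}$. Then $z^k$ decreases to some $z\ge c$ with $D(z)=D(z^0)$.

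Suppose that $z\ne c$. For large $k$, Lemma 6 gives a step below $z^k$. Its index set $I^*$ misses $D(z^0)$ by the choice of $z^0$. The step therefore lowers $s$ by at least $\sum_{i\in I^*}(z_i-a_i)>0$, which contradicts the choice of $z^k$ for large $k$.

So $z=c$. Let $c$ be an $\varepsilon$-decay point. For large $k$, Lemma 2(b) gives $f_i(x)\le F_i(x\vee c)\le-\varepsilon/2$ whenever $x\in P(z^k)$ and $x_i>c_i$. Thus either $z^k=c$ or $(c,z^k)$ is a step. ∎

## 7 Proof of main results

We keep the normalization of Section 5 for Theorems 1 and 2.

**Proof of Theorem 1.** Apply Lemma 5 with $a=p\vee(B\wedge k\mathbf 1)$ for $k=1,2,\dots$. The resulting regular decay points converge to $B$, the largest element of $\bar P$. Extracting subsequences one coordinate at a time, we may assume that they are nondecreasing. Their boxes cover $P$. Proposition 2 joins $p$ to the first of these points and each point to the next. Lemma 4(b) continues from $c^0=p$ down to $0$. This is a chain, so Proposition 1 gives a function $V^+$ on $P$.

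The system $\dot x=-f(-x)$ satisfies the same hypotheses and gives a function $V^-$ in the same way. Monotonicity implies $\phi(t,x)^+\le\phi(t,x^+)$. Hence
$$V^+(\phi(t,x)^+)\le V^+(\phi(t,x^+))\le V^+(x^+),$$
and the last inequality is strict if $t>0$ and $x^+\ne0$. The same holds for $V^-$. Thus $V^+(x^+)+V^-(x^-)$ is a strict global Lyapunov function with convex summands, and $0$ is globally asymptotically stable.

The function $|f|$ is positive definite and nonincreasing, and it tends to zero along trajectories. Let $p$ be an $\varepsilon$-decay point. If $x\not\le p$, then (3) and (6) give an index $i$ with $f_i(x)\le f_i(x\vee p)\le f_i(p)\le-\varepsilon$. Together with the reflected estimate, this bounds $|f|$ away from zero outside a compact box. So $|f|$ is a local Lyapunov function. ∎

**Proof of Corollary 1.** Translate the equilibrium to $0$. Lemma 4 uses nonexpansion only to bound trajectories, so it holds here. With $b=B$ it gives a chain ending at $c^0=B$. The part of Proposition 1 for negative indices does not use (5). Combine $V^+$ and $V^-$ as above. ∎

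**Proof of Theorem 2.** The decay points in the proof of Theorem 1 can now be taken finite. Let $c\le c'$ be consecutive ones, with $c$ an $\varepsilon$-decay point, and let $L$ bound the entries of $J$ on $P(c')$. At any $x\in[c,c']\setminus\{c\}$, (6) gives $j$ with $x_j>c_j$ and $f_j(x)\le-\varepsilon$. Lowering $x_j$ by $\min\{\varepsilon/(2L),x_j-c_j\}$ is an elementary step, and finitely many of these lead from $c'$ down to $c$. We thus obtain a chain of elementary steps.

Let $\rho:\mathbb R\to P$ interpolate this chain linearly, with $\rho(k)=c^k$, and let $\rho$ be constant after the last index if there is one. Coordinates with $B_i=0$ may be ignored. Let $r_i\le\infty$ be the first time at which $\rho_i=B_i$.

Lowering one coordinate does not increase the other components of $f$. Following the chain downward from each decay point therefore shows that
$$f_i(\rho(r))<0\qquad\text{for all }r\le r_i.\tag{13}$$
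In particular $\rho_i>0$. By compactness, there are $\delta_k>0$ such that (13) persists when $\rho$ is changed within $P$ by at most $\delta_k$ on each interval $[k,k+1]$.

Each maximal interval in $(-\infty,r_i)$ on which $\rho_i$ is constant is bounded, and $\rho_i$ increases on both sides of it. Replace $\rho_i$ by its chord over a slightly larger interval, within the tolerances $\delta_k$. After these changes (13) still holds, and $\rho_i$ is continuous and strictly increasing up to time $r_i$.

Set $V_i(0)=0$ and $V_i(\rho_i(r))=e^r$ for $r\le r_i$, and put $V^+=\max_iV_i$. This function is continuous and positive definite, with compact sublevel sets. If $V^+(x)=V_i(x_i)=e^r$, then $x\le\rho(r)$ and $x_i=\rho_i(r)$. So $f_i(x)<0$ by (3) and (13). Every coordinate attaining the maximum is thus strictly decreasing, and $V^+$ is strict. As in the proof of Theorem 1, $\max\{V^+(x^+),V^-(x^-)\}$ has the required properties. ∎

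**Proof of Theorem 3.** Let $\xi\in K$ and $i\ne j$ satisfy $\xi_j>0$ and violate (1). In the sum-separable case we also have $\xi_i<m_i$. Put $\xi'=\xi-\xi_je_j$.

*The system.* For each $k\ge1$ there is $v\ge0$ with $\xi'^Tv+2^{-k}v_i>\nu(v)$. Necessarily $v_i>0$, and we scale $v$ so that $v_i=1$. Choose $d^k\ge v$ with $|d^k|=\nu(v)$. Since $\xi^Td^k\le|d^k|$, we have
$$d_i^k\ge1,\qquad\xi'^Td^k>|d^k|-2^{-k},\qquad\xi_jd_j^k<2^{-k}.$$
Parametrize the polygonal path from $0$ with edges $d^1,d^2,\dots$ by $|\cdot|$-arclength, and extend it by zero to negative parameters. Convolve it with a smooth probability density supported in $[1,2]$. The result is a smooth, nondecreasing, $1$-Lipschitz curve $\gamma$ such that
$$\gamma=0\text{ on }(-\infty,1],\qquad\xi'^T\gamma(s)\ge s-3,\qquad\gamma_j\le1/\xi_j,\qquad\gamma_i(s)\to\infty.$$

The function $x\mapsto\min\{|y|:y\ge x\}$ is nondecreasing and $1$-Lipschitz on $\mathbb R^n$, and it equals $\nu$ on $\mathbb R^n_{\ge0}$. Let $q$ be a mollification within $1/2$ of it. Define
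$$f(x)=-x+\gamma(q(x)).$$
The orthant is forward invariant. The Jacobian is $-I+\gamma'(q)\nabla q^T$, whose second term is nonnegative and has norm at most one. So $J$ is bounded and Metzler, and $\mu(J)\le0$. On the orthant $|\gamma(q(x))|\le(|x|-\frac12)^+$. Hence $f(x)=-x$ near $0$, and $|x|$ decreases at rate at least $\min\{|x|,\frac12\}$. This proves items 1 and 2. We also have
$$\xi^T\gamma(q(x))\ge\xi'^T\gamma(q(x))\ge\nu(x)-4\qquad(x\ge0).\tag{14}$$

*No max-separable function exists.* The sublevel sets of such a function would be compact invariant products that exhaust the orthant. Their largest points $c$ satisfy $f(c)\le0$. But (14) gives $\xi'^Tf(c)\ge\xi_jc_j-4$, so $c_j\le4/\xi_j$ for all of them, a contradiction.

*No sum-separable function exists if $\xi_i<m_i$.* Suppose that $V=\sum_lV_l$ is one, normalized by $V_l(0)=0$. Replace $V(x)$ by $\min_{y\ge x}V(y)$. The new function is sum-separable, with nondecreasing unbounded summands that vanish at $0$. It is nonincreasing along trajectories because the flow preserves order. Put
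$$z(s)=(\gamma(s)-\mathbf 1)^+,\qquad G(s)=V(z(s)).$$
Then $G$ is nonnegative, nondecreasing and unbounded. With $C_0=3+|\xi|_1$ and $C_1=1/\min_lm_l$, we have $\xi^Tz(s)\ge s-C_0$, and each $\gamma_l$ is $C_1$-Lipschitz.

We claim that, for $x\ge0$ and $T\ge0$,
$$\xi^Tx\ge\sigma+4T+1\ \text{ and }\ x\ge\gamma(\sigma)-e^T\mathbf 1\quad\Longrightarrow\quad V(x)\ge G(\sigma).\tag{15}$$
Indeed, by (14), $\xi^Tx$ falls at rate at most $4$. So $q\ge\sigma$, and hence $\dot x\ge-x+\gamma(\sigma)$, on $[0,T]$. This gives $\phi(T,x)\ge z(\sigma)$ and proves the claim.

Apply (15) with $x=z(s)+Ze_j$, $\sigma=s+1$ and $e^T=1+C_1$, where $Z$ is a large constant. We obtain $G(s+1)\le G(s)+V_j(Z+1/\xi_j)$. Therefore
$$\ell:=\liminf_{s\to\infty}G(s)/s<\infty.$$

Let $\beta=m_ie^{\xi_i/m_i-1}$, so that $\xi_i<\beta<m_i$, and fix $\xi_i<\beta_1<\beta_2<\beta$. Write $u=z_i(s)$. Then $u\to\infty$ and $u\le s/m_i$. For large $s$, (15) with $e^T=u+1$ gives
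$$V(z(s)-ue_i)\ge G(s-\beta_1u).$$
Along the trajectory from $ue_i$ we have $\nu(x(t))\ge m_ie^{-t}u$. Integrating with (14) gives
$$\xi^Tx(t)\ge e^{-t}(\xi_i+m_it)u-4.$$
At $t=1-\xi_i/m_i$ the right side equals $\beta u-4$. Applying (15) at that time, with $\sigma=\beta_2u$ and $e^T=1+C_1\beta_2u$, gives $V(ue_i)\ge G(\beta_2u)$ for large $s$. By separability,
$$G(s)\ge G(s-\beta_1u)+G(\beta_2u)\tag{16}$$
for all large $s$, and both arguments on the right then lie in $[0,s-1]$.

First, (16) forces $\ell>0$. Choose $b>0$ with $G(b)>0$, and choose $s_1\ge b$ beyond which the preceding statements hold and $(\beta_2-\beta_1)u\ge b$. The bound $G(s)\ge(s-b)G(b)/s_1$ holds for $s\le s_1$. By (16) and induction on $\lceil s\rceil$, it holds for all $s$.

Now choose $\ell'>\ell$ with $\ell'\beta_1<\ell\beta_2$. For $s$ beyond some $s_2\ge s_1$ we have $G(\beta_2u)\ge\ell'\beta_1u$. Then (16) gives
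$$G(s)-\ell's\ge G(s-\beta_1u)-\ell'(s-\beta_1u).$$
Iterating until the argument falls below $s_2$ yields $G(s)\ge\ell'(s-s_2)$. Hence $\ell\ge\ell'$, a contradiction. ∎

## 8 Discussion

### 8.1 Relationship to small-gain constructions

Several ingredients come from small-gain theory. Decay points, their construction by fixed point arguments, and the passage from a path as in (13) to $\max_i\rho_i^{-1}(x_i)$ are found in [2, 15, 16]. Sum-type functions built by rescaling the summands appear in [6, 7].

A path satisfying (13) that is unbounded in every coordinate need not exist, as Example 1 shows. Our chains may instead reach infinity in some coordinates before others. The exchange property ensures that those coordinates form an additive set, on which a weighted $\ell_1$ estimate is available.

### 8.2 Relationship to other stability and norm results

The stability assertion of Theorem 1 is not new by itself. Global stability of monotone systems with bounded orbits and a unique equilibrium goes back to Jiang [10]. The possibility that no global separable function exists was shown in [3]. Theorem 3 shows that this failure occurs among nonexpansive systems, for every norm outside the classes of Definition 1.

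The strict exchange property says that the dual of $\nu$ is strictly monotone. This condition is known in Banach lattice theory, where Kurc [12] relates it to order smoothness. We do not know an earlier use of the weaker exchange property.

## 9 Conclusions

For monotone systems on rectangular domains with a unique equilibrium, nonexpansion in a norm guarantees a global sum-separable Lyapunov function exactly when the norm has the exchange property. It guarantees a max-separable one exactly when the property is strict.

The classification concerns norms: a particular system may have a separable function even though its norm fails the test. Our functions are in general nonsmooth, and the proofs use compactness. Bounding their growth and computing them efficiently remain open.
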